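# The detectability transition of the joint stochastic block model at resolution $n^{-1/3}$: from non-backtracking walks to an optimal algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Li and Zhang predicted that belief propagation (BP) on the joint stochastic block model becomes informative when $\tau=c_1\lambda_A^2+c_2c_3\lambda_F^4$ exceeds $1$. Their argument linearizes BP on an infinite tree. We analyze the same linearization on the finite graph, for any number of symmetric groups and bounded average degree, and locate the transition to within $n^{-1/3}\operatorname{polylog}n$. Beyond that distance, and as $\tau\to1$, linearized BP reaches squared correlation asymptotic to $(\tau-1)/(1+c_2c_3^2\lambda_F^6)$ in $O(n^{4/3})$ operations. For two groups this is Bayes-optimal, including the constant. Inside the remaining window, a discounted sum of the iterates is optimal for two groups up to logarithmic factors.

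The main tool is a moment bound for non-backtracking walks of length nearly $n^{1/3}$. It also bounds the second non-backtracking eigenvalue of $G(n,d/n)$ by $\sqrt d+n^{-1/3}\operatorname{polylog}n$.

## I. Introduction

Network data often record both links between items and features attached to the items. The joint stochastic block model (JSBM) describes such data by two sparse graphs with common hidden groups [1,2]. Zhou, Li and Zhang [1] derived its BP equations and followed a small random perturbation of the uninformative fixed point along a tree. This gave the heuristic threshold
$$\tau:=c_1\lambda_A^2+c_2c_3\lambda_F^4=1. \tag{1}$$
Their simulations agree with (1) up to finite-size effects. We ask how close to (1) an efficient algorithm can work on a graph of given size, and how well it can do there.

Much is known at a fixed distance from such thresholds. For the ordinary two-group block model, the prediction of [3] was proved in [4]. Non-backtracking methods [5] were justified by Bordenave, Lelarge and Massoulié [6] and by Abbe and Sandon [7]. They were extended to weighted inhomogeneous graphs [8] and to general unstable BP fixed points [9]. Recent work treats the Bethe Hessian [10] and models with Gaussian features [11]. We know of no analysis of an efficient algorithm that comes within $n^{-c}$ of the threshold at bounded average degree, for any $c>0$.

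The obstacle is the number of iterations. At distance $\varepsilon$ from the threshold, about $\varepsilon^{-1}\log n$ iterations are needed, whereas the graph looks like a tree only to depth $O(\log n)$. Dense models indicate that the critical scale is $\varepsilon\approx n^{-1/3}$ [12]. For random regular graphs, the corresponding eigenvalue bound was obtained by Green's function methods [13].

We reach this scale, up to logarithms, for the JSBM and for the ordinary block model. We count walks by diagrams, as Feldheim and Sodin did for dense matrices [14]. We discard atypical walks, as Friedman [15] and the authors of [6] did. Two ingredients let us handle walks of polynomial length. First, the truncation inspects only the edges that a walk repeats, so all cancellations from centering survive. Second, we control all subgraphs with at most $n^{1/3}$ edges simultaneously.

Section II defines the model and Sec. III linearizes BP. Section IV states the results. Section V analyzes the algorithm, Sec. VI compares it with all other estimators, and Sec. VII concludes. The appendices prove the technical estimates.

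## II. Joint stochastic block model

We use the symmetric model of [1, Sec. IV]. There are $n$ items and $m$ features. Each node $i$ has an independent uniform label $t_i\in\{1,\dots,\kappa\}$, with $\kappa\ge2$ fixed. Put
$$(\bar p_{ij},\lambda_{ij})=\begin{cases}(c_1/n,\lambda_A)&\text{for two items},\\ (c_2/m,\lambda_F)&\text{for an item and a feature},\\ (0,\lambda_F)&\text{for two features}.\end{cases}$$
Given the labels, distinct nodes are joined independently with probability $p_{ij}=p_{ij}(t_i,t_j)$, where
$$p_{ij}(s,s')=\bar p_{ij}\,[1+\lambda_{ij}(\kappa 1_{s=s'}-1)].$$
Let $A$ be the adjacency matrix of the whole graph. Write $c_3=nc_2/m$, $N=n+m$ and $L=\log N$.

**Standing assumption.** The parameters depend on $n$ and converge. Their limits satisfy $c_1,c_2,c_3\in(0,\infty)$ and $0<|\lambda_A|,|\lambda_F|<1$, and $\tau\to1$.

Let $\Lambda$ be the largest eigenvalue of
$$\mathsf W=\begin{pmatrix}\alpha&\beta\\ \beta&0\end{pmatrix},\qquad \alpha=c_1\lambda_A^2,\quad \beta=\sqrt{c_2c_3}\,\lambda_F^2,$$
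and let $(a,b)$ be its positive unit eigenvector. We measure the distance to the threshold by $\varepsilon=\Lambda-1$. This is comparable to $\tau-1$, because $\tau-1=\varepsilon(\Lambda+1-\alpha)$. The other eigenvalue, $\alpha-\Lambda$, has modulus at most $1-c$.

The quality of a score vector $x$ is its squared correlation with the item labels,
$$\mathcal C(x)=\max_{f\ne0,\ \sum_sf(s)=0}\ \frac{(\sum_i x_if(t_i))^2}{\sum_ix_i^2\ \sum_if(t_i)^2},$$
where $i$ runs over items and $0/0=0$. The overlap $\mathcal O$ of a labelling is its fraction of correct items, maximized over permutations of the groups.

Constants $c,C>0$ depend only on $\kappa$ and the limiting parameters, and may change from line to line. We take $n$ large, and "w.h.p." means with probability tending to one. All statements and proofs also cover the ordinary block model: delete the features and set $c_2=c_3=b=0$.

## III. Bayesian inference on the JSBM

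The BP equations of [1], with parallel updates, are
$$\psi^{i\to j}_s\propto e^{-h^i_s}\prod_{k\in\partial i\setminus j}\sum_{s'}p_{ik}(s,s')\psi^{k\to i}_{s'},\qquad h^i_s=\sum_{k,s'}p_{ik}(s,s')\psi^k_{s'}.$$
The marginal $\psi^i$ is given by the same formula with the product over all of $\partial i$. Substitute $\psi_s=(1+xf(s))/\kappa$ with $\sum_sf(s)=0$ and keep the first order in $x$. This gives
$$\begin{aligned}x_i(t+1)&=\sum_{k\in\partial i}\lambda_{ik}x_{k\to i}(t)-\sum_k\bar p_{ik}\lambda_{ik}x_k(t),\\ x_{i\to j}(t+1)&=x_i(t+1)-\lambda_{ij}x_{j\to i}(t).\end{aligned} \tag{2}$$
Call this linear map $J$. The Jacobian of BP at the uninformative fixed point consists of $\kappa-1$ copies of $J$.

*Linearized BP* is the iteration (2) started from $x_i(0)=x_{i\to j}(0)=\zeta_i$, where the $\zeta_i$ are independent standard Gaussians. We write $x(t)=(x_i(t))_i$. W.h.p. one step takes $O(n)$ arithmetic operations.

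For symmetric weights $y_{ij}$ with zero diagonal, define the Bethe Hessian by
$$\mathcal H_y(u)_{ij}=-\frac{uy_{ij}}{1-u^2y_{ij}^2}\quad(i\neq j),\qquad \mathcal H_y(u)_{ii}=1+\sum_j\frac{u^2y_{ij}^2}{1-u^2y_{ij}^2}.$$
Put $\mathcal H(u)=\mathcal H_{(\lambda_{ij}A_{ij})}(u)+u(\bar p_{ij}\lambda_{ij})_{ij}$. For the generating functions $\hat x=\sum_tu^tx(t)$, the second line of (2) gives
$$\hat x_{i\to j}=\frac{\hat x_i-u\lambda_{ij}\hat x_j}{1-u^2\lambda_{ij}^2}.$$
Eliminating the messages yields, for small $u$, the weighted Ihara–Bass identities [16]
$$\sum_{t\ge0}u^tx(t)=\mathcal H(u)^{-1}\zeta,\qquad \det(I-uJ)=\det\mathcal H(u)\prod_{e:A_e=1}(1-u^2\lambda_e^2). \tag{3}$$
The same elimination without the field term shows that $\mathcal H_y(u)^{-1}$ is the generating function of non-backtracking (NB) walks with weights $y$.

## IV. Detectability transition of the JSBM

For a sufficiently large constant $C_*$, set
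$$\delta_n=N^{-1/3}L^{C_*},\qquad q_*=\frac{\tau-1}{1+c_2c_3^2\lambda_F^6}.$$

**Theorem 1 (stability on the finite graph).** For every $\kappa\geq 2$, the following hold w.h.p.

1. If $\varepsilon\le\delta_n$, all eigenvalues of $J$ have modulus at most $\sqrt\Lambda+2\delta_n$.
2. If $\varepsilon\ge\delta_n$, then $\kappa-1$ eigenvalues of $J$ equal $\Lambda+o(\varepsilon)$, and all others have modulus at most $\sqrt\Lambda+\delta_n/5$.

In particular, the uninformative fixed point is stable for $\varepsilon\le-5\delta_n$ and unstable for $\varepsilon\ge\delta_n$.

**Theorem 2 (performance).** Let $\kappa\ge2$ and $T=\lceil20L/\max(\varepsilon,\delta_n)\rceil$.

1. If $\varepsilon\ge\delta_n$, then $\mathcal C(x(T))/q_*\to1$ in probability.
2. If $|\varepsilon|\le\delta_n$, then $x=\sum_{t\le T}(1-10\delta_n)^tx(t)$ satisfies $\mathcal C(x)\ge N^{-1/3}L^{-2C_*-4}$ w.h.p.

In both cases the cost is $O(nT)=O(n^{4/3})$ operations.

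**Theorem 3 (optimality).** Let $\kappa=2$, and let $x$ be any estimator, possibly randomized and of unlimited running time.

1. $\mathbb E\,\mathcal C(x)\le C(\varepsilon_++n^{-1/3})$, where $\varepsilon_+=\max(\varepsilon,0)$.
2. If $n^{1/3}\varepsilon\to\infty$, then $\mathbb E\,\mathcal C(x)\le(1+o(1))q_*$. This remains true if each label is revealed to the estimator independently with probability $o(\varepsilon^2)$.

**Corollary 4.** Let $\kappa=2$ and $\varepsilon\ge\delta_n$. Randomized rounding of $x(T)$ achieves $\mathbb E\mathcal O\ge\frac12+c\sqrt{\tau-1}$. Every estimator has $\mathbb E\mathcal O\le\frac12+C\sqrt{\tau-1}$.

The method also sharpens the bound $\sqrt d+o(1)$ of [6].

**Theorem 5.** Fix $d>1$. W.h.p. all but one of the eigenvalues of the non-backtracking matrix of $G(n,d/n)$ have modulus at most $\sqrt d+n^{-1/3}(\log n)^{C(d)}$.

## V. From non-backtracking walks to belief propagation

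### A. Long walks in a sparse random graph

In this subsection and in Appendices A and B, $A$ is any random graph on $N$ vertices with independent edges. Its edge probabilities $p_e$ and deterministic weights $\lambda_e$ satisfy
$$p_e\le K/N,\qquad 1/K\le|\lambda_e|\le\lambda_0<1,\qquad \|W\|\le1,\quad\text{where } W_e=p_e\lambda_e^2. \tag{4}$$
Constants now depend on $K$ and $\lambda_0$. The rows of $W$ have Euclidean norm at most $K/\sqrt N$, so
$$(W^t)_{xy}\le K^2/N\qquad(t\ge1). \tag{5}$$

For an edge set $H$, let $X_H^{(t)}(x,y)$ be the sum, over NB walks of length $t$ from $x$ to $y$ in $H$, of the product of $|\lambda_e|$ along the walk. Here $X_H^{(0)}=I$. Call $H$ *tame* if its degrees are at most $L$ and
$$\Big\|\sum_{t\ge0}X^{(t)}_H\Big\|\le L^{C_1}.$$
Subsets of tame sets are tame.

**Lemma 6** (proved in Appendix A). For a suitable $C_1$, w.h.p. every set of at most $N^{1/3}$ edges of the graph is tame.

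Let $\xi_e=\lambda_e(A_e-p_e)$. For an NB walk $\gamma$ in the *complete* graph that crosses each pair $e$ exactly $m(e)$ times, put
$$\xi^\gamma=\prod_e\xi_e^{m(e)},\qquad \tilde\xi^\gamma=\xi^\gamma\cdot1\big\{\{e:m(e)\ge2,\ A_e=1\}\text{ is tame}\big\}.$$
By Lemma 6, w.h.p. $\tilde\xi^\gamma=\xi^\gamma$ for all walks of length at most $N^{1/3}$. The *cycle rank* of a connected graph is $g=\#\text{edges}-\#\text{vertices}+1$.

**Proposition 7** (proved in Appendix B). Let $k\le4$ and $\ell\le N^{1/3}$. Sum over $k$-tuples of NB walks with lengths in $[1,\ell]$ whose union is connected and has cycle rank $g$. Then
$$\sum\Big|\mathbb E\prod_{j=1}^k\tilde\xi^{\gamma_j}\Big|\le L^{C_2(g+1)}N^{1-g}\ell^{\,3g+2k-3}.$$
For four walks with a common starting vertex, the exponent of $\ell$ can be lowered to $3g+2$.

Take $N^{-1/3}L^{C_*-1}\le\delta\le1/10$ and $\ell=\lceil L^2/\delta\rceil$. We choose $C_*$ so large that
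$$L^{4C_2}\ell^3\le L^{-101}N. \tag{6}$$

An expectation in Proposition 7 vanishes if some pair is crossed exactly once in total. A single walk therefore contributes only when $g\ge1$. Two walks with $g=0$ contribute only when they are the same self-avoiding path, up to reversal. Call such pairs of walks *principal*. Vertex-disjoint walks have independent weights, so summing over $g$ gives
$$\sum_{\text{principal}}|\mathbb E\tilde\xi^\gamma\tilde\xi^{\gamma'}|\le2N\ell,\qquad \sum_{\text{all other pairs}}|\mathbb E\tilde\xi^\gamma\tilde\xi^{\gamma'}|\le L^{-100}N\ell. \tag{7}$$

Let $R(u)_{xy}=\sum_{\gamma:x\to y}u^{|\gamma|}\xi^\gamma$, summed over all NB walks including the empty one. Let $R_\ell(u)$ be the same sum restricted to $|\gamma|\le\ell$, with $\tilde\xi$ in place of $\xi$. Both matrices are symmetric.

**Proposition 8.** Let $\Phi$ be a deterministic real matrix with boundedly many orthonormal columns and entries $O(N^{-1/2})$. W.h.p., for all $|u|\le1-\delta$, we have $R=\mathcal H_\xi^{-1}=R_\ell+O(N^{-10})$ and
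$$\|R\|\le N^{5/6},\qquad \|R\Phi\|\le L^2\delta^{-3/2}|1-u|,\qquad \|\Phi^\top R\Phi-I\|\le L^{-20}|1-u|. \tag{8}$$

*Proof.* Let $B$ be the NB matrix on oriented pairs, with entries $B_{(x,y),(y,z)}=\xi_{yz}$ for $z\ne x$. Each entry of $B^t$ is the sum of $\xi^\gamma$ over a deterministic set of walks. By Lemma 6, (7) and Markov's inequality, w.h.p. $\|B^t\|\le N^4$ for all $t\le\ell$. Hence $\|B^t\|\le N^{4(1+t/\ell)}$ for all $t$.

The terms of $R$ with $t>\ell$ therefore total at most $N^Ce^{-\delta\ell/2}\le N^{-10}$. The identity $R=\mathcal H_\xi^{-1}$ extends from small $u$ by analyticity.

For $|u|\le1$, (7) gives
$$\mathbb E\|R_\ell\|_F^2\le4N\ell,\qquad \mathbb E\|R_\ell\Phi\|_F^2\le C\ell,\qquad \mathbb E\|\Phi^\top R_\ell\Phi-I\|_F^2\le C\ell/N. \tag{9}$$
Suppose a random vector-valued polynomial $F$ has $\mathbb E|F|^2\le M$ on the unit circle. For $0\le\theta<1$, Cauchy–Schwarz and Parseval give
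$$\mathbb E\sup_{|u|\le1-\delta}\Big|\frac{F(u)}{1-\theta u}\Big|^2\le\frac M{\delta(1-\theta^2)}.$$
Use $\theta=0$ for the first quantity in (9). For the other two use $\theta=1-\delta$, for which $|1-\theta u|\le2|1-u|$. Markov's inequality and (6) now give (8). ∎

### B. The spectrum

Return to the JSBM. Condition on labels for which each of the $2\kappa$ classes (item or feature, and group) has size within $\sqrt NL$ of its mean. This event holds w.h.p.

Let the columns of $\Phi$ be the normalized class indicators, and let $\Pi$ be the projection of $\mathbb R^\kappa$ onto vectors with sum zero. Including diagonal entries, define
$$S=((p_{ij}-\bar p_{ij})\lambda_{ij})_{ij},\qquad V=(p_{ij}\lambda_{ij}^2)_{ij}.$$
Direct computation gives
$$\begin{aligned}S&=\Phi\Theta\Phi^\top,\qquad \Theta=\mathsf W\otimes\Pi+O(L/\sqrt N),\\ V&=\Phi\big[\mathsf W\otimes(I-\Pi)+\mathsf W'\otimes\Pi+O(L/\sqrt N)\big]\Phi^\top.\end{aligned} \tag{10}$$
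Here $\mathsf W'$ is $\mathsf W$ with $\lambda_A^3,\lambda_F^3$ in place of the squares, so $\|\mathsf W'\|\le\Lambda$. Thus $\|V\|\le\varrho^2:=\Lambda+CL/\sqrt N$, and the weights $\lambda_e/\varrho$ satisfy (4).

From now on $R=\mathcal H_\xi^{-1}$ and $R_\ell$ refer to the unscaled weights. Proposition 8 holds on
$$\mathbb D=\{u:|\varrho u|\le1-\delta\},$$
with $|1-\varrho u|$ in place of $|1-u|$.

Comparing entries gives $\mathcal H=\mathcal H_\xi+E-uS$. The entries of $E$ are $O(1/N)$ on edges, $O(N^{-3})$ on non-edges and $O(L/N)$ on the diagonal. Hence $\|E\|\le CL/N$ and $\|RE\|\le CLN^{-1/6}$.

It follows that $\hat R=(\mathcal H_\xi+E)^{-1}=R-RE\hat R$ is analytic on $\mathbb D$. It satisfies (8) up to constant factors. For the last of these bounds, note that $\|\Phi^\top RE\hat R\Phi\|\le C\|R\Phi\|^2L/N$ and use (6).

Define
$$\mathsf D(u)=I-u\Phi^\top\hat R\Phi\Theta=I-u\,\mathsf W\otimes\Pi+O(L^{-20}|1-\varrho u|). \tag{11}$$
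Then $\det\mathcal H=\det\mathsf D/\det\hat R$, and wherever $\mathsf D$ is invertible,
$$\mathcal H^{-1}=\hat R+u\hat R\Phi\Theta\,\mathsf D^{-1}\Phi^\top\hat R,\qquad \Phi^\top\mathcal H^{-1}=\mathsf D^{-1}\Phi^\top\hat R. \tag{12}$$

*Proof of Theorem 1.* By (3), the eigenvalues of $J$ of modulus at least $\varrho/(1-\delta)$ are the reciprocals of the zeros of $\det\mathsf D$ in $\mathbb D$, with multiplicity. On $\mathbb D$,
$$\|(I-u\,\mathsf W\otimes\Pi)^{-1}\|\le \frac C{|1-\Lambda u|},\qquad |1-\varrho u|\le|1-\Lambda u|+C(|\varepsilon|+\delta). \tag{13}$$

For part 1, take $\delta=\delta_n$. On $\mathbb D$ we have $|\Lambda u|\le(1-\delta)(1+\varepsilon/2)$, so $|1-\Lambda u|\ge c(|\varepsilon|+\delta)$. By (11) and (13), $\mathsf D$ is invertible throughout $\mathbb D$.

For part 2, take $\delta=\delta_n/10$. Wherever $|u-1/\Lambda|\ge\varepsilon L^{-6}$, the same estimates give
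$$(I-u\,\mathsf W\otimes\Pi)^{-1}\mathsf D=I+O(L^{-14}).$$
So there are no zeros in that region. By Rouché's theorem, the remaining small disc contains exactly $\kappa-1$ zeros. ∎

*Proof of Theorem 5.* Take $\lambda_e=d^{-1/2}$ and $\varrho=1$, omit the field term in (2), and let $\Phi$ be the constant unit vector. Then $S=\sqrt d\,\Phi\Phi^\top$, and $\mathsf D=1-u\sqrt d+o(1)$ has exactly one zero in $|u|\le1-\delta_n$. The nonzero eigenvalues of $J$ are those of the NB matrix divided by $\sqrt d$. ∎

### C. The output of the iteration

Let $U$ have columns $(a,b)^\top\otimes f$, where $f$ runs over an orthonormal basis of the range of $\Pi$. Put $\Gamma=a^3+b^3\sqrt{n/m}$, with $\Gamma=1$ if there are no features. A subscript $I$ denotes restriction to item rows.

**Lemma 9.** Suppose $\delta\to0$, and let $u\in\mathbb D$ be deterministic and positive, with $1-\Lambda u^2\asymp\delta$. Then $Y=R(u)\Phi U$ satisfies, in probability,
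$$Y_I^\top Y_I=\frac{a\Gamma}{1-\Lambda u^2}\,(I+o(1)).$$

*Proof.* By polarization it suffices to treat a deterministic unit vector $v$ in the range of $\Phi U$. Since $|v|=o(\delta^{-1/2})$, we may study
$$\mathcal Y=|((R_\ell-I)v)_I|^2.$$
In the rescaled weights, this is a sum over pairs of walks from a common item, with coefficients $O(1/N)$. Let $\mathsf m$ be the expected contribution of the principal pairs. These have $\gamma=\gamma'$, so their terms are nonnegative. By (7), the absolute expectations of all other terms total $o(1/\delta)$.

In $\mathbb E\mathcal Y^2$, vertex-disjoint pairs of pairs contribute at most $(\mathsf m+o(1/\delta))^2$. The remaining quadruples are connected. By Proposition 7 they contribute at most $CL^{C_2}\ell^5/N=o(\delta^{-2})$. It therefore suffices to evaluate $\mathsf m$.

Allow walks with repeated vertices in $\mathsf m$, and drop the factors $1-p_e$ from the variances. By (5), this changes the term of length $t$ by $O(t^2/N)$. Hence, with $v^2$ the entrywise square,
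$$\mathsf m=\sum_{t=1}^\ell u^{2t}\,1_I^\top V^tv^2+o(1).$$
Since $\ell L/\sqrt N\to0$, (10) gives
$$\mathsf m=\sum_{t=1}^{\ell}u^{2t}\,(1,0)\,\mathsf W^t\binom{a^2}{b^2\sqrt{n/m}}+o(1/\delta)=\frac{a\Gamma+o(1)}{1-\Lambda u^2}.\qquad∎$$

*Proof of Theorem 2, part 1.* Take $\delta=\varepsilon/10$, $u_0=1/\Lambda$ and $Y=R(u_0)\Phi U$. By (3) and Cauchy's formula,
$$x(T)=\frac1{2\pi\mathrm i}\Big(\oint_{\partial\mathbb D}-\oint_{|u-u_0|=\varepsilon L^{-6}}\Big)\mathcal H(u)^{-1}\zeta\,\frac{du}{u^{T+1}}.$$
As in the proof of Theorem 1, there are no poles between the two contours. On $\partial\mathbb D$ we have $\|\mathcal H^{-1}\|_F\le N^3$ by (12), and $|\Lambda u|^{-T}\le e^{-\varepsilon T/3}\le N^{-6}$. The outer integral is therefore negligible.

On the disc $|u-u_0|\le\varepsilon/10$, (8) gives $\|R\Phi\|\le CL^2\varepsilon^{-1/2}$. On the small circle, Cauchy's derivative estimate and (11) then give
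$$\hat R(u)\Phi=R(u_0)\Phi+O(L^{-4}\varepsilon^{-1/2}),\qquad (1-\Lambda u)\mathsf D^{-1}=UU^\top+O(L^{-6}).$$
Also $(\Lambda u)^{-T-1}=1+O(L^{-5})$ there. Insert these estimates into (12). The analytic term $\hat R$ integrates to zero, and we obtain
$$\Lambda^{-T}x(T)=(YY^\top+E_1)\zeta,\qquad \Lambda^{-T}\Phi^\top x(T)=(UY^\top+E_2)\zeta, \tag{14}$$
where $\|E_1\|_F=o(1/\varepsilon)$ and $\|E_2\|_F=o(\varepsilon^{-1/2})$. These matrices are independent of $\zeta$.

Given the graph, $w=Y^\top\zeta$ is Gaussian with covariance at least $(c/\varepsilon)I$, by Lemma 9. So the error terms in (14) are negligible in probability. The item part of $\Lambda^{-T}x(T)$ has squared norm $(1+o(1))a\Gamma|w|^2/\varepsilon$. Its projection on the space of vectors $(f(t_i))_i$ with $\sum_s f(s)=0$ has squared norm $(1+o(1))a^2|w|^2$. Therefore
$$\mathcal C(x(T))\sim a\varepsilon/\Gamma.$$
Finally, $b\sim\beta a$ and $\tau-1\sim(1+\beta^2)\varepsilon\sim\varepsilon/a^2$. Also $\beta^3\sqrt{n/m}=c_2c_3^2\lambda_F^6$. Hence $a\varepsilon/\Gamma\sim q_*$. ∎

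*Proof of part 2.* Take $\delta=\delta_n$ and $u=1-10\delta$. The disc $\mathbb D$ has radius at least $1-2\delta$, and $\mathcal H^{-1}$ is analytic there with norm at most $N^3$. So the output equals $\mathcal H(u)^{-1}\zeta$ up to $O(N^{-10}|\zeta|)$.

By (11) and (12), with $Y=R(u)\Phi U$,
$$\Phi^\top\mathcal H(u)^{-1}=\frac{UY^\top+o(\delta^{-1/2})}{1-\Lambda u}.$$
Fix a nonzero $f$ with sum zero, and let $v$ be the unit vector supported on items and proportional to $(f(t_i))_i$. Lemma 9 gives $|v^\top\mathcal H^{-1}|^2\ge c\delta^{-3}$. By (8), (9) and (12), w.h.p.
$$\|\mathcal H(u)^{-1}\|_F^2\le C(L^3N/\delta+L^8\delta^{-4})\le CL^3N/\delta.$$
Since $\zeta$ is Gaussian, w.h.p. $\mathcal C(x)\ge(v^\top x)^2/|x|^2\ge L^{-4}/(N\delta^2)$. ∎

## VI. Comparing linearized BP with all other estimators

Let $\kappa=2$, write the labels as $\sigma_i=\pm1$, and put $\phi=\varepsilon_++N^{-1/3}$. Reveal each label independently with probability $\rho\le\phi^2$. Let $\langle\cdot\rangle$ be the posterior average given the graph and these labels. Let $q_I$ and $q_F$ be the values of $\mathbb E\langle\sigma_i\rangle^2$ for an item and for a feature.

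**Lemma 10** (proved in Appendices C and D). We have $q_I,q_F=O(\phi)$. Moreover, with $F(h)=h-h^2$,
$$q_I\le\rho+F(c_1\lambda_A^2q_I+c_2\lambda_F^2q_F)+o(\phi^2),\qquad q_F\le\rho+F(c_3\lambda_F^2q_I)+o(\phi^2).$$

*Proof of Theorem 3.* Normalize $x$ to be a unit vector on the items. In addition to any labels it uses, reveal an independent batch at rate $\rho'$. The sum of $x_i\sigma_i/\rho'$ over that batch estimates $x\cdot\sigma$ with mean square error at most $1/\rho'$. The posterior mean does at least as well, so
$$\mathbb E\,\mathcal C(x)\le\frac1n\,\mathbb E(x\cdot\langle\sigma\rangle)^2+\frac1{n\rho'}\le q_I+\frac1{n\rho'}.$$
For part 1, take $\rho'=\phi^2$.

For part 2, take $\rho'=\varepsilon^2(N\varepsilon^3)^{-1/2}$. Then $\rho=o(\varepsilon^2)$ and $1/(n\rho')=o(\varepsilon)$. Since $F$ is increasing near $0$, we may substitute the second inequality of Lemma 10 into the first. This gives
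$$(1+c_2c_3^2\lambda_F^6)\,q_I^2\le(\tau-1)q_I+o(\varepsilon^2),$$
and hence $q_I\le(1+o(1))q_*$. ∎

*Proof of Corollary 4.* For sign vectors, $2\mathcal O-1=\sqrt{\mathcal C}$. So the upper bound follows from Theorem 3.

For the lower bound, take $\delta=\varepsilon/10$ and $\tilde Y=(R_\ell(u_0)-I)\Phi U$. We claim that
$$\sum_i\mathbb E\tilde Y_i^4\le C/(N\varepsilon^2).$$
The left side is a sum over four walks with a common start, with coefficients $O(N^{-2})$. Terms with $g\ge1$ are negligible by the last statement of Proposition 7. For $g=0$ there are boundedly many tree shapes, and the walks are determined by their endpoints. At most two segments of the tree are crossed exactly twice (Appendix B). Each of these contributes $\sum_t(\varrho u_0)^{2t}=O(1/\varepsilon)$, and every other segment contributes $\sum_t\lambda_0^t=O(1)$. Together with (5), this proves the claim.

Let $z=\sqrt n\,x_I(T)/|x_I(T)|$, and let $z'$ be $z$ clipped to $[-M,M]$. By (14) and Lemma 9, $z$ is, up to sign and in probability, within $o(\sqrt n)$ of $\sqrt{n\varepsilon/(a\Gamma)}\,\tilde Y_I$. The claim gives $\mathbb E|z-z'|^2/n\le C/M^2+o(1)$.

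Apply Cauchy–Schwarz and Theorem 3 to the estimator $z-z'$. This gives
$$\mathbb E|(z-z')\cdot\sigma|/n\le(C/M+o(1))\sqrt{q_*}.$$
For a large constant $M$, Theorem 2 then yields $\mathbb E|z'\cdot\sigma|/n\ge\frac12\sqrt{q_*}$. Draw independent signs with means $z_i'/M$. By Jensen's inequality, $2\mathbb E\mathcal O-1\ge\sqrt{q_*}/(2M)$. ∎

## VII. Conclusions

The tree calculation of [1] describes the Jacobian of BP on the finite graph to within $n^{-1/3}\operatorname{polylog}n$. For two groups, linearized BP attains the optimal squared correlation to first order just above this window. Inside the window, the optimum is $n^{-1/3}$ up to logarithmic factors, and the same iterates attain it up to such factors.

We have not optimized the logarithms, analyzed the nonlinear iteration, or treated unknown parameters. Optimality is claimed only for two groups. With many groups, inefficient estimators can succeed below the stability threshold, even without features [7].

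## References

1. P. Zhou, T. Li and P. Zhang, arXiv:1911.00197.
2. D. Hric, T. Peixoto and S. Fortunato, Phys. Rev. X 6 (2016).
3. A. Decelle, F. Krzakala, C. Moore and L. Zdeborová, Phys. Rev. E 84 (2011).
4. E. Mossel, J. Neeman and A. Sly, Probab. Theory Relat. Fields 162 (2015) and Combinatorica 38 (2018); L. Massoulié, STOC 2014.
5. F. Krzakala et al., Proc. Natl. Acad. Sci. 110 (2013).
6. C. Bordenave, M. Lelarge and L. Massoulié, Ann. Probab. 46 (2018).
7. E. Abbe and C. Sandon, Comm. Pure Appl. Math. 71 (2018).
8. L. Stephan and L. Massoulié, Math. Stat. Learn. 5 (2022).
9. S. Liu, S. Mohanty and P. Raghavendra, FOCS 2021.
10. D. Dong and T. McKenzie, arXiv:2608.16672 and arXiv:2610.41802.
11. C. Lu and S. Sen, J. Mach. Learn. Res. 24 (2023); S. Gong, D. Huang and Z. Li, arXiv:2602.08173.
12. J. Baik, G. Ben Arous and S. Péché, Ann. Probab. 33 (2005); H. Du and B. Huang, arXiv:2607.02172.
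13. J. Huang, T. McKenzie and H.-T. Yau, *Optimal eigenvalue rigidity of random regular graphs* (2024).
14. O. Feldheim and S. Sodin, Geom. Funct. Anal. 20 (2010).
15. J. Friedman, Mem. Amer. Math. Soc. 195 (2008).
16. Y. Watanabe and K. Fukumizu, NIPS 2009; A. Saade, F. Krzakala and L. Zdeborová, NIPS 2014.
17. M. Marcus and M. Newman, Ann. of Math. 75 (1962).
18. E. Abbe and E. Boix, arXiv:1806.03227; Y. Polyanskiy and Y. Wu, arXiv:1806.04195.
19. T. Hutchcroft, Probab. Theory Relat. Fields 181 (2021).

## Appendix A: Small subgraphs are tame

We prove Lemma 6. The *weight* of a walk is the product of $|\lambda_e|$ over its steps. Call an NB walk *short* if its weight is at least $N^{-0.4}/K$. Short walks have length at most $t_0=\lceil CL\rceil$.

W.h.p. all degrees are at most $L$, and the following three properties hold.

**(a) Any $k\le2N^{1/3}$ vertices span at most $k(1+C'/L)$ edges.**

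The probability that some $k$ vertices span $k+j$ edges is at most
$$(eN/k)^k(eKk/2N)^{k+j}\le C^kN^{-j/2}.$$
For $j=\lfloor C'k/L\rfloor+1$ and large $C'$, this is at most $N^{-j/4}$. The sum over $k$ tends to zero.

**(b) In every rooted subtree of depth at most $L$, the squared weights of the paths from the root sum to at most $CL^3$.**

Fix the root and let $j=\lceil L\rceil$. The $j$th power of any such sum is at most the total squared weight of the $j$-tuples of paths in the graph, of length at most $L$ from the root, whose union is a tree. Each successive path leaves the earlier ones at one of at most $jL+1$ vertices. By (5), its new part has expected total squared weight at most $K^2(L+1)$. So the expectation is at most $(CL^3)^j$. Markov's inequality and a union bound over roots give (b).

**(c) For all $x,y$, the union of the short walks from $x$ to $y$ has at most $10t_0$ edges.**

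Start with the vertices $x,y$ and follow these walks one after another. New edges arrive in *ears*. An ear starts at a known vertex, passes through new vertices, and stops at the first vertex already seen. It is part of a short walk, so $\prod p_e\le K^2N^{0.8}\prod W_e$ along it.

While the number of ears is bounded, the first and last vertex of an ear each have $O(L)$ choices. Its last edge has $W_e\le K/N$. By (5), the expected number of sequences of eleven ears, over all $x,y$, is at most $N^2(L^CN^{-0.2})^{11}$. This tends to zero, which proves (c).

Now fix a set $H$ of at most $N^{1/3}$ edges of the graph, and let $r=\lfloor cL\rfloor$ with $c$ small.

**A decomposition.** There is a set $H^*$ of edges of the 2-core of $H$ with two properties:

- each component of $H_0=H\setminus H^*$ has at most one cycle;
- an NB walk in $H$ of length at most $r$ takes at most one step in $H^*$.

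We use induction on $|H|$. If every component of the 2-core is a cycle, take $H^*=\emptyset$. Otherwise some component has $k$ vertices and $k+j$ edges, with $j\ge1$. It consists of at most $3j$ paths whose interior vertices have degree two in the core. By (a), one of these paths has length at least $L/(3C')\ge2r+3$.

Let $e$ be its middle edge, and add $e$ to the set obtained by induction for $H-e$. An NB walk of length at most $r$ through $e$ stays on this path and the trees hanging from it. So it crosses $e$ once and uses no edge of the 2-core of $H-e$. This completes the induction.

**Walks of length $O(L)$.** Orient $H_0$ with out-degrees at most one, and let $P$ be its directed adjacency matrix with weights $|\lambda_e|$. An NB walk in $H_0$ takes forward steps and then backward steps. It is determined by its endpoints and the numbers of steps of each kind. So, entrywise,
$$X^{(t)}_{H_0}\le\sum_{s=0}^tP^s(P^\top)^{t-s}.$$
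Each row of $P^s$ has at most one nonzero entry, so $\|P^s\|^2=\max_y\sum_x(P^s)_{xy}^2$. Stopping the directed walks at their first visit to $y$ can only increase their weights, and the stopped walks form a tree. By (b), $\|P^s\|^2\le CL^3$ for $s\le r$.

Splitting a walk at its possible step in $H^*$ now gives $\|X_H^{(t)}\|\le L^C$ for $t\le r$. Since $X_H^{(s+t)}\le X_H^{(s)}X_H^{(t)}$ entrywise, the same bound holds for $t\le9t_0$, with a larger $C$.

**Longer walks.** The description above also shows that a subgraph with $O(L)$ edges contains at most $L^C$ NB walks of length at most $t_0$. By (c), at most $L^C$ short walks join any two given vertices.

Cut a walk in $H$ into *blocks*, closing a block as soon as its weight is at most $N^{-0.4}$. Each block is short, and so is the unfinished remainder. From a given vertex, the blocks in $H$ have total weight at most
$$2N^{1/3}L^CN^{-0.4}\le N^{-0.06}.$$
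The possible remainders have total weight at most $2N^{1/3}L^C$.

A walk of length greater than $9t_0$ contains at least eight blocks. So the symmetric matrix $\sum_{t>9t_0}X_H^{(t)}$ has row sums $o(1)$, and hence norm $o(1)$. Therefore $H$ is tame. ∎

## Appendix B: Counting long non-backtracking walks

We prove Proposition 7. Let $H$ be the union of the walks, let $m_j(e)$ be the number of crossings of $e$ by $\gamma_j$, and put $s_e=\sum_jm_j(e)$.

**Step 1: the expectation.** If $s_e=1$, none of the tameness indicators depends on $A_e$, and the expectation is zero. So assume $s_e\ge2$ on $H$. Then $H$ has at most $2\ell$ edges. Call $e$ *light* if $s_e=2$ and *heavy* otherwise. For heavy $e$,
$$s_e-2\ge1+\sum_j(m_j(e)-3)_+.$$

Sum over the set $D\subseteq H$ of pairs absent from the graph. A present pair contributes at most $W_e|\lambda_e|^{s_e-2}$, and an absent pair at most $W_e(K/N)^{s_e-1}$. Put $\omega_e=|\lambda_e|$ off $D$ and $\omega_e=K/\sqrt N$ on $D$. Then
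$$\Big|\mathbb E\prod_j\tilde\xi^{\gamma_j}\Big|\le\lambda_0^{\#\text{heavy edges}}\prod_{e\in H}W_e\ \sum_D(K/N)^{|D|}\,\Omega_D, \tag{B1}$$
where
$$\Omega_D=\prod_{e\in D}N^{-(s_e-2)/2}\ \prod_j\Big[1\big\{\{m_j\ge2\}\setminus D\text{ is tame}\big\}\prod_e\omega_e^{(m_j(e)-3)_+}\Big].$$
Note that $\sum_D(K/N)^{|D|}\le2$.

**Step 2: the diagram.** A *junction* is an endpoint of a walk or a vertex of degree at least three in $H$. All other vertices have degree two. The junctions cut $H$ into *segments*, and each walk is a sequence of complete crossings of segments. In particular, each segment is entirely light or entirely heavy.

Let there be $\mathsf v$ junctions, with degrees $d_x$, and $\mathsf e$ segments, of which $\mathsf l$ are light. Then $\mathsf e-\mathsf v=g-1$ and $\sum_x(d_x-3)=3g-3-\mathsf e$. At most $2k$ junctions have degree below three, so
$$\sum_x(d_x-3)_+\le3g+4k-3-\mathsf e. \tag{B2}$$
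In particular $\mathsf e\le3g+13$. We claim that
$$\mathsf l\le\mathsf l_*:=3g+2k-3. \tag{B3}$$

The case $k=1$, $g=0$ does not occur, so $\mathsf l_*\ge0$ and we may assume $\mathsf l\ge1$. Group the junctions into clusters connected by heavy segments. For a cluster, let $\Delta\ge1$ be the number of ends of light segments in it, and let $\chi$ be the sum of $d_x-2$ over it. Since the cluster is connected, $\Delta\le\chi+2$. The values of $\Delta$ sum to $2\mathsf l$, and those of $\chi$ sum to $2g-2$.

A cluster without walk endpoints has $\chi\ge1$, so $\Delta\le3\chi$. Any cluster has $\chi\ge-1$, so $\Delta\le3\chi+4$. Light segments are crossed an even number of times, so each cluster contains an even number of the $2k$ endpoints. Thus at most $k$ clusters contain endpoints. Summing over clusters gives (B3).

Suppose now that four walks share their start. If its cluster contains at least six endpoints, then at most two clusters contain endpoints. Otherwise all four walks leave that cluster, so it has $\Delta\ge2$ and hence $\Delta\le3\chi+2$. At most two other clusters then contain endpoints. In both cases we may take $\mathsf l_*=3g+2$.

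**Step 3: walks on a fixed diagram.** Fix $H$, $D$ and the endpoints. We show that
$$\sum_{\gamma_1,\dots,\gamma_k}\Omega_D\le L^{C\mathsf e}\prod_x(d_x!)^2. \tag{B4}$$

For each walk and each segment, fix $\min(m_j,4)$ and the directions of the first $\min(m_j,3)$ crossings. There are at most $C^{\mathsf e}$ choices. They determine the indicators in $\Omega_D$, which we may assume equal one.

Call these first crossings *pieces*. Between consecutive pieces, and after the last one, $\gamma_j$ follows a possibly empty NB walk in $\{m_j\ge4\}$. The $\omega$-weights of these connecting walks multiply to $\prod_e\omega_e^{(m_j(e)-3)_+}$.

Let $G_j(x,y)$ be the total $\omega$-weight of the NB walks from $x$ to $y$ in $\{m_j\ge4\}$. The walks avoiding $D$ give a matrix of norm at most $L^{C_1}$, by tameness. The $\omega$-weighted adjacency matrix of $D$ has norm $O(\ell/\sqrt N)=O(N^{-1/6})$. A geometric series therefore gives $\|G_j\|\le2L^{C_1}$.

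Let the *sources* of $\gamma_j$ be its start and the terminal ends of its pieces. Let the *targets* be the initial ends of its pieces and its final vertex. There are $M\le3\mathsf e+1$ of each. The walk is determined by a bijection from sources to targets, together with the connecting walks. So the total weight is at most the permanent of the corresponding $M\times M$ matrix of entries of $G_j$.

Let $\mu_j(x)$ and $\mu'_j(x)$ count the sources and targets at $x$. Write $\mu!=\prod_x\mu(x)!$, and let $1_\mu$ be the indicator of the vertex sequences with multiplicities $\mu$. Then $|1_\mu|^2=M!/\mu!$. As in [17], the permanent equals
$$\frac{\mu_j!\,\mu_j'!}{M!}\;1_{\mu_j}^\top G_j^{\otimes M}1_{\mu_j'}\le\|G_j\|^M\sqrt{\mu_j!\,\mu_j'!}.$$
The product over $j$ is thus at most $L^{C\mathsf e}\prod_x\sqrt{n_x!}$, where $n_x\le16\ell$ counts all sources and targets at $x$.

Put $\bar s_e=\sum_j\min(m_j(e),3)$, so that $n_x\le8+\sum_{e\ni x}\bar s_e$. By tameness, at most $4L$ edges at $x$ outside $D$ are repeated by a single walk. These have $\bar s_e\le12$, and the other edges outside $D$ have $\bar s_e\le4$. Hence
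$$n_x\le4d_x+n_x'+n_x'',\qquad n_x'=8+8\min(d_x,4L),\qquad n_x''=\sum_{e\in D,\,e\ni x}(\bar s_e-2).$$
It follows that
$$n_x!\le(4d_x+n'_x)!\,(16\ell)^{n_x''}\le L^{Cd_x}(d_x!)^4(16\ell)^{n_x''}.$$
Finally, $\prod_x(16\ell)^{n_x''/2}\le\prod_{e\in D}N^{(\bar s_e-2)/2}$. Since $\bar s_e\le s_e$, this is cancelled by the first factor of $\Omega_D$. This proves (B4).

**Step 4: the sum over diagrams.** By (B2), one of the two factors $\prod_xd_x!$ is at most $6^{\mathsf v}(2\mathsf e)^{3g+4k-3-\mathsf e}$. The other counts the orderings of the segment ends at each junction. A graph with such orderings, with its endpoints and heavy segments marked, is determined by:

- its degree sequence and a matching of the $2\mathsf e$ segment ends, with at most $4^{\mathsf e}(2\mathsf e)^{\mathsf e}$ choices;
- the endpoints and the heavy segments, with at most $C^{\mathsf e}$ choices;
- the locations of the junctions, with at most $N^{\mathsf v}$ choices;
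- a path for each segment.

By (5), the sum of $\prod W_e$ over paths with given ends and length is at most $K^2/N$. The lengths of heavy segments are summed using the factor $\lambda_0$ in (B1). Since $\mathsf e\le2\ell$, the number of choices for the light lengths is at most
$$\binom{2\ell}{\mathsf l}\le\exp(\mathsf e)\,(2\ell/\mathsf e)^{\mathsf l}\le\exp(\mathsf e)\,(2\ell/\mathsf e)^{\mathsf l_*}.$$
For given $\mathsf e$, the total is therefore at most
$$L^{C\mathsf e}\,N^{1-g}\,\mathsf e^{3g+4k-3-\mathsf l_*}\,\ell^{\,\mathsf l_*}.$$
The exponent of $\mathsf e$ is bounded. Summing over $\mathsf e\le3g+13$ completes the proof. ∎

## Appendix C: A percolation bound on the posterior overlap

We use the setting of Sec. VI. Let $\sigma^1,\sigma^2,\dots$ be independent posterior samples, and put $\nu=\mathbb E\langle\cdot\rangle$ and $Q=N^{-1}\sum_i\sigma_i^1\sigma_i^2$. We prove
$$\nu(Q^4)\le C\phi^4. \tag{C1}$$
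Since $\nu(Q)=(nq_I+mq_F)/N$, this gives the first claim of Lemma 10. The argument adapts information percolation [18], using an asymmetric erasure channel.

For $e=ij$, put $\sigma_e=\sigma_i\sigma_j$ and $\eta_e=\lambda_e(A_e-\bar p_e)/(1-\bar p_e)$. Let $\mathbb E_0$ refer to independent $A_e\sim\mathrm{Bernoulli}(\bar p_e)$. Relative to this law, the likelihood of $A_e$ is $1+\eta_e\sigma_e$. We have $|\eta_e|\le\lambda_0$ for a constant $\lambda_0<1$, and $\mathbb E_0\eta_e=0$. For $s\ge2$ put
$$W_s(e)=\mathbb E_0\eta_e^s=\bar p_e\lambda_e^s+O(N^{-2}).$$

**Comparison of channels.** Let $X$ be a function of the labels. Adding the observation $A_e$ to the other data increases $\mathbb E\langle X\rangle^2$ by
$$\mathbb E\Big[\operatorname{Cov}(X,\sigma_e)^2\ \mathbb E_0\frac{\eta_e^2}{1+\eta_e\theta}\Big].$$
Here the covariance and $\theta=\langle\sigma_e\rangle$ are computed before the addition. The covariance vanishes if $|\theta|=1$. Otherwise, convexity of $\eta\mapsto1/(1+\eta\theta)$ gives
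$$\mathbb E_0\frac{\eta_e^2}{1+\eta_e\theta}\le\frac{W_2(e)+W_3(e)}{2(1+\theta)}+\frac{W_2(e)-W_3(e)}{2(1-\theta)}.$$
Consider the channel that reveals $\sigma_e$ with probability $P_e=W_2(e)+W_3(e)\sigma_e$ and otherwise erases it. The right side is the contribution of its two revealing outcomes to the same formula.

Since $\nu(Q^4)$ is an average of terms $\mathbb E\langle X\rangle^2$, we may replace the observations one at a time by these channels. Call a pair *open* if it is revealed.

**The new posterior.** Let $\mathsf U$ be the uniform law on the labellings consistent with the open pairs and the revealed labels. The posterior has density $\mathcal D$ with respect to $\mathsf U$, proportional to $\prod_e(1-P_e)$. Open pairs can be included in this product because their factors are constant. Thus
$$\mathcal D\asymp e^{-\mathcal E}/Z,\qquad \mathcal E=\tfrac12\sum_{i,j}\bar p_{ij}\lambda_{ij}^3\sigma_i\sigma_j,\qquad Z=\mathsf U(e^{-\mathcal E}).$$

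The quantity $2\mathcal E$ is a quadratic form, of norm at most $\lambda_0\Lambda\le1-c$, in two independent normalized sums of random signs. Therefore $\mathbb Ee^{|\mathcal E|}\le C$. Also $1/Z\le C\langle e^{\mathcal E}\rangle$, so $\mathbb EZ^{-1}\le C$. Cauchy–Schwarz gives $\mathbb E\mathsf U(\mathcal D^{3/2})=\nu(\mathcal D^{1/2})\le C$.

The true labelling is itself a posterior sample. So Hölder's inequality gives
$$\nu(Q^4)^{1/4}\le\frac CN\Big\|\sum_{\mathcal K}s_{\mathcal K}|\mathcal K|\Big\|_{12}. \tag{C2}$$
The sum is over open clusters. The sign $s_{\mathcal K}$ is $+1$ if $\mathcal K$ contains a revealed label and is uniform otherwise. Given the clusters, these signs are independent, with means in $[0,\rho|\mathcal K|]$.

**Cluster sizes.** Condition on labels whose class sizes are within $N\phi$ of their means. The complement has probability $O(e^{-cN^{1/3}})$ and is negligible in (C2). As in (10), $\|P\|\le1+C\phi$.

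Let $M_t$ count the vertices in clusters of size greater than $t$. We show that
$$\|M_t\|_{12}\le CN/\sqrt t\qquad\text{for }1\le t\le t_1:=\lceil\phi^{-2}\rceil. \tag{C3}$$

Mark vertices independently with probability $1/t$. Let $f_i$ be the probability that the cluster of $i$ contains a mark, and put $y=Pf$. The entries of $y$ are bounded. Harris's inequality gives $1-f_i\ge(1-1/t)\prod_j(1-P_{ij}f_j)$, and hence
$$f_i\le C/t+y_i-cy_i^2.$$
Square this, sum over $i$, and use $|f|^2\ge(1-C\phi)|y|^2$. For $\bar y=(N^{-1}\sum_i y_i^3)^{1/3}$ we obtain
$$\bar y^3\le C(\phi\bar y^2+\bar y/t+t^{-2}).$$
So $\bar y\le C/\sqrt t$, and $\mathbb EM_t\le2\sum_if_i\le CN/\sqrt t$.

For higher moments we use an argument from [19]. Let $Y_t$ be the largest number of edge-disjoint open trees, each with $t$ edges, whose union is a forest. From a tree with at least $t$ edges one can detach a subtree with between $t$ and $2t$ edges, leaving a tree. It follows that $tY_t\le M_t\le6tY_t$.

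With $y_0=\lfloor2\mathbb EY_t\rfloor+1$, the van den Berg–Kesten inequality gives
$$\mathbb P(Y_t\ge jy_0)\le\mathbb P(Y_t\ge y_0)^j\le2^{-j}.$$
So $\|M_t\|_{12}\le C(\mathbb EM_t+t)$. Since $t^{3/2}\le CN$, this proves (C3).

Clusters larger than $t_1$ contribute at most $\|M_{t_1}\|_{12}\le CN\phi$ to the norm in (C2). For the other clusters put $\Sigma=\sum|\mathcal K|^2\le N+\sum_{t=1}^{t_1}M_t$. Then $\|\Sigma\|_{12}\le CN/\phi$. By Hoeffding's inequality they contribute at most $\|\rho\Sigma+C\sqrt\Sigma\|_{12}\le CN\phi$. This proves (C1). ∎

## Appendix D: The cavity inequality

We finish the proof of Lemma 10. Fix a node $i$. Let $\langle\cdot\rangle_0$ and $\nu_0$ refer to the data not involving $i$. Put
$$z_\pm=\prod_{j\ne i}(1\pm\eta_{ij}\sigma_j),\qquad z=\frac{z_++z_-}2,\qquad y=\frac{z_+-z_-}2,\qquad Z=\langle z\rangle_0.$$
Given these data, the row $(A_{ij})_j$ has density $Z$ with respect to $\mathbb E_0$. If $\sigma_i$ is not revealed, then $\langle\sigma_iX\rangle=\langle yX\rangle_0/Z$ for any function $X$ of the other labels.

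For a set $T$ of sample indices, write $\sigma_j^T=\prod_{r\in T}\sigma_j^r$. Put
$$h_T=\sum_{j\ne i}W_{|T|}(ij)\,\sigma_j^T\quad\text{if }|T|\ge2,\qquad h_T=0\quad\text{otherwise}.$$
Let $h_*=\max_{T\subseteq\{1,\dots,5\}}|h_T|$. Expanding the fourth power gives $\nu_0(h_T^4)\le C\nu(Q^4)$, since removing data decreases $\mathbb E\langle X\rangle^2$. So $\nu_0(h_*^4)\le C\phi^4$.

For up to five samples and signs $s_r$, let $\mathsf h=\sum_Th_T\prod_{r\in T}s_r$. Independence over $j$ gives
$$\mathbb E_0\prod_rz_{s_r}(\sigma^r)=e^{\mathsf h}+O(1/N)=1+\mathsf h+\tfrac12\mathsf h^2+O(h_*^3+1/N).$$
Average over the signs and use inclusion–exclusion. For disjoint $S,S'\subseteq\{1,\dots,5\}$, not both empty, this gives
$$\mathbb E_0\prod_{r\in S}y(\sigma^r)\prod_{r\in S'}(z(\sigma^r)-1)=1_{S'=\emptyset}\,h_S+\frac12\sum_{\substack{T\triangle T'=S\\T\cap T'=S'}}h_Th_{T'}+O(h_*^3+1/N). \tag{D1}$$
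In particular, $\mathbb E\mathbb E_0(Z-1)^2=O(\phi^2)$.

**Overlaps of three or more samples are small.** Let $\theta_{jk}=\langle\sigma_j\sigma_k\rangle$. Let $\pi$ be the Perron vector of $W_2$, scaled to have entries of order one. Put
$$\Xi=N^{-2}\sum_{j,k}\pi_j\pi_k\,\mathbb E\theta_{jk}^4.$$
Fix a small $c>0$. The event that $\sigma_i$ is revealed or $Z<1-c$ has probability $O(\phi^2)$. Moreover,
$$N^{-1}\sum_j\theta_{ij}^4\le\langle\sigma_i^1\sigma_i^2Q\rangle\le\langle|Q|\rangle.$$
By Hölder's inequality and (C1), this event contributes $O(\phi^{5/2})$ to $N^{-1}\sum_j\pi_j\mathbb E\theta_{ij}^4$.

For $j\ne i$, the complementary event contributes at most $(1-c)^{-3}\mathbb E\mathbb E_0\langle y\sigma_j\rangle_0^4$ to $\mathbb E\theta_{ij}^4$. Apply (D1) with $S=\{1,2,3,4\}$ and $S'=\emptyset$. Its right side is $h_S+O(h_*^2+1/N)$ and does not depend on $j$. Like $h_S$, the average $N^{-1}\sum_{j\ne i}\pi_j\sigma_j^S$ has $L^4$ norm $O(\phi)$. So the error contributes $O(\phi^3)$.

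Using Jensen's inequality to restore the removed data, we get
$$\frac1N\sum_j\pi_j\mathbb E\theta_{ij}^4\le\frac{(1-c)^{-3}}N\sum_{j,k}\pi_jW_4(ik)\,\mathbb E\theta_{jk}^4+O(\phi^{5/2}).$$
Multiply by $\pi_i/N$ and sum over $i$. Since $W_4\le\lambda_0^2W_2$ entrywise and $\|W_2\|\to1$, a small enough $c$ gives $\Xi=O(\phi^{5/2})$. Consequently, for $|T|\ge3$,
$$\nu_0(h_T^2)\le CN^{-2}\sum_{j,k}\mathbb E|\theta_{jk}|^3\le C\sqrt{\nu(Q^2)\,\Xi}=o(\phi^2). \tag{D2}$$

**The second-order expansion.** Let $\bar y=\langle y\rangle_0$. Since $|\bar y|\le Z$,
$$\frac{\bar y^2}Z\le\bar y^2\sum_{r=0}^3(1-Z)^r+(Z-1)^4+(Z-1)^5.$$
Apply (D1) to each term. The term $r=0$ gives $h_{12}$, and the term $r=1$ gives $-h_{13}h_{23}$. Every other quadratic term contains some $h_T$ with $|T|\ge3$, so its expectation is $o(\phi^2)$ by (D2). Therefore
$$\mathbb E\langle\sigma_i\rangle^2\le\rho+\nu_0(h_{12})-\nu_0(h_{13}h_{23})+o(\phi^2).$$

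Conditioning on the data and on $\sigma^3$ shows that $\nu_0(h_{13}h_{23})\ge\nu_0(h_{12})^2$. Also
$$0\le\nu_0(h_{12})\le\sum_jW_2(ij)\,\mathbb E\langle\sigma_j\rangle^2=O(\phi).$$
The function $F(h)=h-h^2$ is increasing on this range. Taking $i$ to be an item and then a feature gives the two inequalities of Lemma 10. ∎
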